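# Predictive Correlation Screening with Dependent Samples: Immunity to Nonsense Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive Correlation Screening (PCS) selects variables by thresholding normalized minimum-norm regression coefficients. Its pseudo-inverse was introduced to account for correlation among the *variables*. We ask what it does when the *samples* are correlated, and show that it removes the resulting excess of false positives.

Let the design be matrix normal, with arbitrary unknown covariances among samples and among variables. Let the response inherit the dependence among samples, with any amount of white noise added. Under the null hypothesis, the PCS p-values computed as though the samples were independent are then valid at every level and for all $p\ge n\ge3$. Marginal correlation, partial inversion of the Gram matrix, and prewhitening by the Gram matrix all have worst-case type I error equal to one. The proof rests on an exact formula for the law of the correlation between two independent Gaussian vectors with unequal, commuting covariances. We also determine the effect of standardizing the regressors, and obtain familywise error control and support recovery in the presence of active variables.

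## I. Introduction

Suppose that $q$ responses are to be predicted from $p$ regressors, and that only $n\le p$ samples are available for choosing which regressors to keep. Correlation learning keeps those whose sample correlation with a response is large. Firouzi, Rajaratnam and Hero [1], [2] proposed PCS, which instead thresholds a normalized version of the minimum-norm least squares solution. A related ranking method is studied in [5].

The false positive theory of these and other correlation screens [1]–[4] is asymptotic in $p$ and assumes a sparse covariance among the variables. It also requires the normalized data columns to be uniform on a sphere, as they are for independent Gaussian samples. Gene expression samples are often dependent [9], and the application in [1] itself uses repeated measurements on the same subjects. Since Yule [6] it has been known that such dependence produces large "nonsense correlations" between unrelated quantities.

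The usual remedies estimate the dependence. One approach replaces $n$ by an effective sample size [7], [8]. Chen and Liu [10] decorrelate the samples and obtain asymptotic false discovery control, under eigenvalue and sparsity conditions on both covariances. Without restrictions, dependence among samples is hard even to detect from one data matrix [11]. The guarantee proved here requires no estimate of the dependence and restricts neither covariance of the design.

The closest earlier result is due to Bhattacharya, Mukherjee and Ogburn [12, Thm. 7]. For a single regressor, they show that naive regression inference is asymptotically valid when the regressor and the error have commuting covariances with oppositely ordered eigenvalues, and anticonservative when the orders agree. Their comparison is between asymptotic variances. We prove a stochastic ordering at every sample size, and show that PCS creates the favorable order automatically.

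Moments of Yule's correlation were computed in [13]. Exact laws were recently obtained in [14], by a reduction that requires the two vectors to have the same covariance. PCS leads to unequal covariances, which our formula covers when they commute.

We obtain four results. First, we give this formula and the ordering that follows from it. Second, we prove that PCS is valid under dependence, while several neighboring statistics fail completely. Third, we show that scaling the regressors to unit variance preserves validity in the asymptotic regime of [1], though not for every design. Fourth, we extend error control to models with active variables and show that PCS retains power.

Section II sets up the model, and Section III gives the exact law. Section IV treats PCS under the null hypothesis. Section V treats the screening stage of two-stage predictor design, and Section VI works out an example. Proofs are collected in the appendix.

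## II. Under-determined regression with dependent samples

Throughout, $p\ge n\ge3$ and $d=n-1$. Let $\mathbb X$ and $\mathbb Y$ be the $n\times p$ and $n\times q$ data matrices. Remove the column means with a $d\times n$ matrix $T$ whose rows are orthonormal and orthogonal to the constant vector. Write
$$X=T\mathbb X=[x_1,\dots,x_p],\qquad Y=T\mathbb Y=[y_1,\dots,y_q],\qquad W=XX^T .$$
The minimum-norm regression coefficient matrix is $Y^TW^{-1}X$. With $\cos(u,v)=u^Tv/(\|u\|\|v\|)$, the sample correlations and the PCS scores are
$$r_{jl}=\cos(x_j,y_l),\qquad h_{jl}=\cos(W^{-1}x_j,y_l).$$

The PCS score depends on the units of the regressors. In [1] the regressors are first scaled to unit sample variance, which replaces $W$ by $\bar W=\sum_j x_jx_j^T/\|x_j\|^2$. We denote the resulting scores by $\bar h_{jl}$.

Variable $j$ is a *discovery* at threshold $\rho\in(0,1)$ if $\max_l|h_{jl}|>\rho$. This is the degree-one screen of [1]. For independent Gaussian samples, a null score exceeds $\rho$ in magnitude with the spherical cap probability
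$$P_0(\rho)=\mathbb P\{\mathrm{Beta}(\tfrac12,\tfrac{d-1}2)>\rho^2\}.$$

We assume the following model.

**(A1)** $X=K^{1/2}Z\Sigma^{1/2}$, where $Z$ has i.i.d. standard normal entries. The $d\times d$ matrix $K$ and the $p\times p$ matrix $\Sigma$ are arbitrary, unknown and positive definite.

**(A2)** $y_l\sim N(0,g_l(K))$, where $g_l$ is an unknown positive nondecreasing function applied to the eigenvalues of $K$.

Assumption (A1) holds when $\mathbb X$ is matrix normal with arbitrary column means. Assumption (A2) holds when the response has the same dependence as the regressors. It also holds in the linear model
$$y=X\beta+e,\qquad e\sim N(0,\sigma_1^2K+\sigma_2^2I)\ \text{ independent of }X, \tag{1}$$
where $g(\lambda)=(\beta^T\Sigma\beta+\sigma_1^2)\lambda+\sigma_2^2$.

The *null hypothesis* is that $X$ and $Y$ are independent. We write $\mathrm{cond}(\cdot)$ for the condition number, and call a multiple of the identity a scalar matrix.

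## III. Finite-sample theory

The first proposition expresses the whole effect of dependence on a correlation coefficient through one random variable $\kappa$.

**Proposition 1.** *Let $x\sim N(0,A)$ and $y\sim N(0,B)$ be independent in $\mathbb R^d$, $d\ge2$. Assume that $A$ and $B$ are positive definite and commute, with eigenvalues $a_i$ and $b_i$ in a common orthonormal basis. For $u$ uniform on the unit sphere, put*
$$\kappa=\frac{u^TABu}{(u^TAu)(u^TBu)} .$$

*(a) For $0<\rho<1$,*
$$\mathbb P\{|\cos(x,y)|>\rho\}=\frac2\pi\int_0^{\pi/2}(1+s)^{1/2}\;\mathbb E\Big(1+\frac s\kappa\Big)^{-d/2}d\phi,\qquad s=\frac{\rho^2}{(1-\rho^2)\sin^2\phi}. \tag{2}$$

*(b) This probability is at most $P_0(\rho)$ if $(a_i-a_j)(b_i-b_j)\le0$ for all $i,j$. It is at least $P_0(\rho)$ if all these products are nonnegative. In both cases the inequality is strict unless $A$ or $B$ is scalar.*

*(c) As $\rho\to1$, the ratio of (2) to $P_0(\rho)$ tends to $J=\mathbb E\,\kappa^{d/2}$.*

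*Proof:* See appendix.

For $\kappa\equiv1$, formula (2) is the Student analogue of Craig's formula for the Gaussian tail [15]. The variable $d/\kappa$ is a random counterpart of the classical effective sample size $\operatorname{tr}A\operatorname{tr}B/\operatorname{tr}(AB)$ [8]. The constant $J$ is the factor by which dependence multiplies the limiting discovery rate in [1, Prop. 1].

## IV. Predictive Correlation Screening under dependence

Our main result says that dependence among the samples moves the two screens in opposite directions.

**Proposition 2.** *Assume (A1), (A2) and the null hypothesis. For all $j,l$ and all $\rho\in(0,1)$,*
$$\mathbb P\{|h_{jl}|>\rho\}\ \le\ P_0(\rho)\ \le\ \mathbb P\{|r_{jl}|>\rho\}. \tag{3}$$
*Both inequalities are equalities if $g_l(K)$ is scalar, and both are strict otherwise. The law of $|h_{jl}|$ is given by (2) with $A=K^{-1}$ and $B=g_l(K)$, so it depends on neither $\Sigma$ nor $p$.*

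*These conclusions also hold if $W$ is replaced by Tyler's scatter matrix, the positive definite solution of*
$$V=\frac dp\sum_{j=1}^p\frac{x_jx_j^T}{x_j^TV^{-1}x_j}. \tag{4}$$
*The resulting scores do not depend on the units of the regressors.*

*Proof:* See appendix.

Thus $P_0(|h_{jl}|)$ is a valid p-value. The expected number of PCS discoveries, and hence the familywise error rate, is at most $\xi=pqP_0(\rho)$. This bound is within $\xi^2/2$ of the approximation $1-e^{-\xi}$ derived in [1] for independent samples, sparse covariance and $p\to\infty$.

The reason is that the pseudo-inverse reverses the dependence. The direction of $x_j$ is distributed as that of an $N(0,K)$ vector, while the direction of $W^{-1}x_j$ is distributed exactly as that of an $N(0,K^{-1})$ vector. This is true however poorly $W$ estimates $K$. The monotonicity in (A2) matters: for decreasing $g_l$, Proposition 1 reverses (3).

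By conditioning, $K$ may be random. For example, let the joint samples be i.i.d. from a normal scale mixture, such as a multivariate Student law, with zero cross-dispersion between regressors and responses. Given the scale factors $w_i$, the model holds with $K=T\operatorname{diag}(w_i^2)T^T$, so PCS is valid. For a nondegenerate mixture, marginal correlation has $J>1$. Ellipticity of i.i.d. rows is therefore not by itself enough for the conclusion $J\to1$ in [1, Prop. 2].

The next proposition shows that the particular form of the PCS score is important.

**Proposition 3.** *Let $q=1$ and $y\sim N(0,K)$, and assume (A1) and the null hypothesis. Fix $n$ and $\rho<1$. For each statistic below, the supremum over $K$ and $\Sigma$ of the probability that its magnitude exceeds $\rho$ is one:*

*(a) $\cos(W^{-\gamma}x_1,y)$, for any fixed $0\le\gamma<1$ and $p\ge n$;*

*(b) the prewhitened correlation $\cos(W^{-1/2}x_1,W^{-1/2}y)$, for any fixed $p\ge n$;*

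*(c) the standardized score $\bar h_{11}$, when the supremum also runs over $p$.*

*Proof:* See appendix.

Correlation learning is the case $\gamma=0$. The example behind (c) has strongly correlated regressors, and (4) is a way to remove units that avoids the problem. When the regressors are weakly correlated on average, unit-variance scaling is asymptotically safe.

**Proposition 4.** *Assume (A1), (A2) and the null hypothesis, with $n$, $K$ and $g_l$ fixed. Let $p\to\infty$, and suppose that the correlation matrix $R$ associated with $\Sigma$ satisfies $\|R\|_F=o(p)$. Then, uniformly in $j$ and $\rho\in(0,1)$,*
$$\mathbb P\{|\bar h_{jl}|>\rho\}\le(1+o(1))\,P_0(\rho).$$

*Proof:* See appendix.

The condition on $R$ covers the block-sparse covariances of [1] with block size $o(p)$. Uniformity in $\rho$ covers the thresholds $\rho_p\to1$ used there.

## V. Two-stage predictor design

The two-stage design of [1] assays all $p$ variables on $n$ samples, and only the selected variables on $t-n$ further samples. False positives must now be controlled in the presence of active variables.

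Let $\pi_0$ be an unknown set such that $(x_j)_{j\notin\pi_0}$ is independent of $Y$. In model (1) one may take $\pi_0=\operatorname{supp}(\Sigma\beta)$. This set lies in the support of $\beta$ under the block-diagonal condition of [1].

The active columns make $W$ depend on $Y$. Their influence can be bounded from the data, which leads to the following rule.

> **Guarded PCS.** Input: a level $\alpha\in(0,1)$ and a sparsity bound $k\le p-n$.
>
> 1. Choose $\rho$ so that $pqP_0(\rho)=\alpha$.
> 2. Let $L$ be the sum of the $k$ largest leverages $x_j^TW^{-1}x_j$.
> 3. Put $\eta=\frac{L}{1-L}\sqrt{\mathrm{cond}(W)}$ if $L<1$, and $\eta=\infty$ otherwise.
> 4. Select every $j$ with $\max_l|h_{jl}|>\rho+2\eta$.

**Proposition 5.** *Assume (A1), (A2) and $|\pi_0|\le k$. The expected number of variables outside $\pi_0$ selected by guarded PCS is at most $\alpha$.*

*Proof:* See appendix.

Hence, for every $K$ and $\Sigma$, the familywise error rate is at most $\alpha$ and the expected assay cost is at most $np+(t-n)(k+\alpha)$. The last proposition shows that the rule also finds the active variables in well-conditioned problems.

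**Proposition 6.** *Let $q=1$, and assume (A1) and model (1) with $B=\operatorname{Cov}(y)\neq0$. Suppose that $\Sigma$ has unit diagonal, $\|\Sigma\|\le C$, $\mathrm{cond}(K)\le C$, and $\pi_0=\operatorname{supp}(\Sigma\beta)$ has at most $k$ elements. Put*
$$\theta_j=\frac{d\,(\Sigma\beta)_j}{\sqrt{\operatorname{tr}K^{-1}\operatorname{tr}B}},\qquad \varepsilon=\sqrt{\frac{\log p}d}+\sqrt{\frac dp}+\frac{kd}p .$$
*There is a constant $C'$, depending only on $C$, such that if $\varepsilon\le1/C'$ then, with probability at least $1-C'/p$,*
$$\max_j|h_{j1}-\theta_j|+2\eta\le C'\varepsilon. \tag{5}$$
*If also $\min_{j\in\pi_0}|\theta_j|>(C'+3)\varepsilon$, guarded PCS with $\alpha=1/p$ returns exactly $\pi_0$ with probability at least $1-(C'+1)/p$.*

*Proof:* See appendix.

For fixed $k$ and signal strength, a sample size of order $\log p$ therefore suffices, as in [1, Prop. 3].

When $\sigma_2=0$, the quantity $\theta_j^2$ is the squared population correlation divided by $\operatorname{tr}K\operatorname{tr}K^{-1}/d^2$. This factor measures the loss of power, and it equals one for independent samples. For AR(1) samples with parameter $\varphi$ it tends to $(1+\varphi^2)/(1-\varphi^2)$. That is also Bartlett's correction [7], which correlation learning must apply when $\varphi$ is known.

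## VI. Example: one batch effect

Let $K$ have one eigenvalue $M>2$ and all others equal to one, and let $g(\lambda)=\lambda$. Let $b\sim\mathrm{Beta}(\frac12,\frac{d-1}2)$ be the squared coordinate of $u$ along the leading eigenvector. We compare the factors $J$ of Proposition 1(c).

*Correlation learning.* Here $\kappa=(1+(M^2-1)b)/(1+(M-1)b)^2$. Applying the arithmetic–geometric mean inequality to $(M-1)(1-b)$ and $1+(M^2-1)b$ gives
$$(1-b)\kappa\le \frac{M^2}{4(M-1)},$$
with equality at $b=(M-2)/((M-1)(M+2))$. By Laplace's method,
$$J=\Big(\frac{M^2}{4(M-1)}\Big)^{d/2+o(d)} .$$

*PCS.* Here $1/\kappa=1+b(1-b)(M-1)^2/M$. Since $db$ converges in law to $\chi_1^2$ and $\kappa\le1$,
$$J\to\big(1+(M-1)^2/M\big)^{-1/2}\qquad(d\to\infty).$$

For $M=4$ and thresholds near one, correlation learning multiplies the nominal false positive rate by $(4/3)^{d/2+o(d)}$. PCS multiplies it by about $0.55$ for large $d$.

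## VII. Conclusion

The normalization used in PCS protects against dependence among samples. It gives finite-sample valid tests of association from a single data matrix whose row and column covariances are both unknown and unrestricted.

The results are limited to separable Gaussian models, their mixtures, and degree-one discoveries. Under strong dependence the test can be very conservative. We do not know whether the margin $2\eta$ can be dropped under the block-diagonal condition of [1].

## VIII. Appendix

***Proof of Proposition 1.*** (a) As in [13], we compute moments from a joint transform. The new step is to rewrite this transform in terms of a single Gaussian vector.

Take $A$ and $B$ diagonal. Let $\zeta\sim N(0,I_d)$ and write $Q_M=\zeta^TM\zeta$. For $\alpha_1,\alpha_2\ge0$ and real $\omega$, coordinatewise Gaussian integration gives
$$\begin{aligned}
\mathbb E\,e^{\mathrm i\omega x^Ty-\frac12\alpha_1\|x\|^2-\frac12\alpha_2\|y\|^2}
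&=\prod_{i=1}^d\big[(1+\alpha_1a_i)(1+\alpha_2b_i)+\omega^2a_ib_i\big]^{-1/2}\\
&=\mathbb E\,e^{-\frac12[\alpha_1Q_A+\alpha_2Q_B+(\alpha_1\alpha_2+\omega^2)Q_{AB}]}.
\end{aligned}$$
For an integer $m\ge1$, differentiate $2m$ times at $\omega=0$. All moments are finite, so
$$\mathbb E\Big[(x^Ty)^{2m}e^{-\frac12\alpha_1\|x\|^2-\frac12\alpha_2\|y\|^2}\Big]
=(2m-1)!!\;\mathbb E\Big[Q_{AB}^m\,e^{-\frac12\alpha_1Q_A-\frac12\alpha_2(Q_B+\alpha_1Q_{AB})}\Big].$$

Multiply by $(\alpha_1\alpha_2)^{m-1}/(2^m\Gamma(m))^2$ and integrate over $\alpha_1,\alpha_2>0$. By Tonelli's theorem and the identity $\int_0^\infty\alpha^{m-1}e^{-\alpha z/2}d\alpha=2^m\Gamma(m)z^{-m}$,
$$\mathbb E\cos^{2m}(x,y)=c_m\,\mathbb E\int_0^\infty\Big(\frac{\alpha_1Q_{AB}}{Q_B+\alpha_1Q_{AB}}\Big)^me^{-\alpha_1Q_A/2}\,\frac{d\alpha_1}{\alpha_1},\qquad c_m=\frac{\Gamma(m+\frac12)}{\sqrt\pi\,\Gamma(m)}.$$

Substitute $s=\alpha_1Q_{AB}/Q_B$ and take $u=\zeta/\|\zeta\|$. Then $\alpha_1Q_A=s\|\zeta\|^2/\kappa$, and $\|\zeta\|^2\sim\chi^2_d$ is independent of $\kappa$. Hence
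$$\mathbb E\cos^{2m}(x,y)=c_m\int_0^\infty v(s)^m\Lambda(s)\frac{ds}s,\qquad v(s)=\frac s{1+s},\quad\Lambda(s)=\mathbb E\Big(1+\frac s\kappa\Big)^{-d/2}. \tag{6}$$

Let $H(z)$ be the right side of (2) at $z=\rho^2$. In that integral, $|ds|/s=2\cot\phi\,d\phi$ and $(1+s)\tan^2\phi=z/(v(s)-z)$. Therefore
$$H(z)=\frac1\pi\int_{v(s)>z}\sqrt{\frac z{v(s)-z}}\;\Lambda(s)\frac{ds}s .$$
The beta integral gives $\frac m\pi\int_0^vz^{m-1/2}(v-z)^{-1/2}dz=c_mv^m$. Together with (6), this yields
$$\int_0^1mz^{m-1}H(z)\,dz=\mathbb E\cos^{2m}(x,y)=\int_0^1mz^{m-1}\,\mathbb P\{\cos^2(x,y)>z\}\,dz$$
for every $m\ge1$.

Since $\kappa$ is bounded, so is $(1+s)^{1/2}\Lambda(s)$, and $H$ is bounded and continuous on $(0,1)$. The tail probability is also continuous, because $\cos^2(x,y)$ has no atoms when $d\ge2$. Their difference is orthogonal to all polynomials and so vanishes. This proves (2).

(b) Taking $A=B=I$ shows that $P_0(\rho)$ is the right side of (2) with $\kappa\equiv1$. The function $(1+s/\kappa)^{-d/2}$ is strictly increasing in $\kappa$. For unit $u$, Chebyshev's identity reads
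$$u^TABu-(u^TAu)(u^TBu)=\sum_{i<j}u_i^2u_j^2(a_i-a_j)(b_i-b_j).$$
Thus $\kappa\le1$ in the first case and $\kappa\ge1$ in the second. The inequality is almost surely strict unless all the products vanish.

If they all vanish and $A$ is not scalar, then $b_i=b_j$ along every edge of the connected graph $\{(i,j):a_i\ne a_j\}$. So $B$ is scalar.

(c) The ratio of the integrand in (2) to its value for $\kappa\equiv1$ is $\mathbb E[(1+s)/(1+s/\kappa)]^{d/2}$. This tends to $\mathbb E\kappa^{d/2}$ as $s\to\infty$, and $s\ge\rho^2/(1-\rho^2)$ throughout the integral. ∎

***Proof of Proposition 2.*** Put $\psi(X)=(XX^T)^{-1}x_j$. For every invertible $d\times d$ matrix $G$,
$$\psi(GX)=G^{-T}\psi(X). \tag{7}$$
Let $X_0=Z\Sigma^{1/2}$. For orthogonal $G$, the matrix $GX_0$ has the law of $X_0$. By (7), the almost surely nonzero vector $\psi(X_0)$ has a uniformly distributed direction.

Applying (7) with $G=K^{1/2}$ shows that the direction of $W^{-1}x_j$ is distributed as that of an $N(0,K^{-1})$ vector. It is independent of $y_l$. So Proposition 1 applies to $h_{jl}$ with $(A,B)=(K^{-1},g_l(K))$, and to $r_{jl}$ with $(A,B)=(K,g_l(K))$.

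The first pair is oppositely ordered and the second is similarly ordered. If $g_l(K)$ is not scalar, neither is $K$. This proves (3) and its equality cases.

When $p>d$ and every $d$ columns are linearly independent, (4) has a positive definite solution that is unique up to scale [16]. This condition holds almost surely. Substitution in (4) shows that $V(GXD)$ is a positive multiple of $GV(X)G^T$ for every positive diagonal $D$. Hence $V^{-1}x_j$ satisfies (7) up to a positive factor, and its direction is unchanged by rescaling the columns. The argument above therefore applies to it. ∎

***Proof of Proposition 3.*** If $x,y$ are independent $N(0,K)$ vectors and $K$ tends to a matrix of rank one, then $|\cos(x,y)|\to1$ in probability. For (a) and (c) it is therefore enough to fix $K$ and find designs along which the statistic tends to $\cos(x,y)$, where $x$ is parallel to $x_1$.

(a) Take $\Sigma=\operatorname{diag}(\tau^2,1,\dots,1)$ and write $x_1=\tau x$. Then $W=\tau^2xx^T+F$, where $F$ is positive definite because $p-1\ge d$. By the Sherman–Morrison formula, $W^{-1}x$ is a positive multiple of $F^{-1}x$. So $W^{-\gamma}x=W^{1-\gamma}W^{-1}x$ is a positive multiple of
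$$(xx^T+\tau^{-2}F)^{1-\gamma}F^{-1}x .$$
As $\tau\to\infty$ this tends to $(xx^T)^{1-\gamma}F^{-1}x$, which is a positive multiple of $x$.

(b) Take $K=I$ and independent columns. Give columns $2,\dots,d$ variance $\tau^2$ and the others variance one. Let $\nu$ be a unit normal to the span of columns $2,\dots,d$. Block inversion shows that, as $\tau\to\infty$, $W^{-1}$ tends to a positive multiple of $\nu\nu^T$. Almost surely $\nu^Tx_1\ne0$ and $\nu^Ty\ne0$, so the statistic tends to $\pm1$.

(c) Let $x_1=x$ and $x_j=c_jx+G_j$ for $j\ge2$. Here $x,G_2,\dots,G_p$ are i.i.d. $N(0,K)$, and the $c_j$ are equally spaced in $[-\tau,\tau]$. This design satisfies (A1).

Condition on $x$, choose coordinates with $x=\|x\|e_1$, and put $\ell=\tau\|x\|$. As $p\to\infty$, the law of large numbers shows that $\bar W/p$ converges in probability to a positive multiple of
$$F=\int_{-\ell}^{\ell}\mathbb E\,\frac{(ze_1+G)(ze_1+G)^T}{\|ze_1+G\|^2}\,dz ,$$
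where $G$ is distributed as $G_2$. Split $G=(G_\parallel,G_\perp)$ along and across $e_1$. As $\ell\to\infty$,
$$F_{\perp\perp}\to\pi\,\mathbb E\frac{G_\perp G_\perp^T}{\|G_\perp\|}\succ0,\qquad
F_{\perp1}=\frac12\,\mathbb E\Big[G_\perp\log\frac{(\ell+G_\parallel)^2+\|G_\perp\|^2}{(\ell-G_\parallel)^2+\|G_\perp\|^2}\Big]\to0 .$$
Both limits follow by dominated convergence. For the second, $z\mapsto\log(z^2+c^2)$ is $1/c$-Lipschitz, so the bracket has norm at most $2|G_\parallel|$.

Finally, $F^{-1}e_1$ is a positive multiple of $(1,-F_{\perp\perp}^{-1}F_{\perp1})$, which tends to $e_1$. Letting $p\to\infty$ and then $\tau\to\infty$ gives $\bar h_{11}\to\cos(x,y)$ in probability. ∎

***Proof of Proposition 4.*** Let $S=\mathbb E[x_1x_1^T/\|x_1\|^2]$. We first replace $\bar W$ by $S$, and then check the order of the eigenvalues.

Each entry of $x_jx_j^T/\|x_j\|^2$ is a fixed function, bounded by one, of the standard Gaussian vector $K^{-1/2}x_j/\sqrt{\Sigma_{jj}}$. For indices $j$ and $j'$ these vectors have cross-covariance $R_{jj'}I$. By Gebelein's inequality, that is, by expanding in Hermite polynomials, the corresponding entries have covariance at most $|R_{jj'}|$ in magnitude.

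Each entry of $\bar W/p$ thus has variance at most $\|R\|_F/p$, and $\bar W/p\to S$ in probability. Let $u_j$ and $u_j^*$ be the unit vectors along $\bar W^{-1}x_j$ and $S^{-1}x_j$. Since $S$ is positive definite, $\mathbb E\max_j\|u_j-u_j^*\|\to0$.

The direction of $y_l$ has a smooth density $f$ with respect to the uniform law on the sphere. For a fixed unit vector $u$, the ratio $\mathbb P\{|\cos(u,y_l)|>\rho\}/P_0(\rho)$ is the average of $f$ over the two caps around $\pm u$. A plane rotation carries $u$ to another unit vector $u'$ while moving no point of the sphere by more than $\|u-u'\|$. The ratio is therefore Lipschitz in $u$, with a constant that does not depend on $\rho$. It follows that, uniformly in $j$ and $\rho$,
$$\mathbb P\{|\bar h_{jl}|>\rho\}=\mathbb P\{|\cos(S^{-1}x_j,y_l)|>\rho\}+o(1)P_0(\rho).$$

By Proposition 1(b), it remains to show that $S^{-1}KS^{-1}$ commutes with $K$ and is oppositely ordered to it. Take $K=\operatorname{diag}(\lambda_i)$. Then $S$ is diagonal by sign symmetry. Writing $\|x\|^{-2}=\frac12\int_0^\infty e^{-z\|x\|^2/2}dz$ gives the known formula [17]
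$$S_{ii}=\frac12\int_0^\infty\frac{\lambda_i}{1+\lambda_iz}\prod_{m=1}^d(1+\lambda_mz)^{-1/2}dz .$$
For $\lambda_i>\lambda_j$, put $\mu=\sqrt{\lambda_i\lambda_j}$. Then
$$\frac{S_{ii}}{\sqrt{\lambda_i}}-\frac{S_{jj}}{\sqrt{\lambda_j}}=\frac{\sqrt{\lambda_i}-\sqrt{\lambda_j}}2\int_0^\infty w(z)\prod_{m\ne i,j}(1+\lambda_mz)^{-1/2}dz,$$
where
$$w(z)=\frac{1-\mu z}{[(1+\lambda_iz)(1+\lambda_jz)]^{3/2}}.$$
The substitution $z\mapsto1/(\mu^2z)$ changes the sign of $\int_0^\infty w$, so this integral is zero. The function $w$ changes sign once, from positive to negative, and the product multiplying it is nonincreasing. The weighted integral is therefore nonnegative. Thus $\lambda_i/S_{ii}^2\le\lambda_j/S_{jj}^2$, as required. ∎

***Proof of Proposition 5.*** Let $W_0=\sum_{j\notin\pi_0}x_jx_j^T$ and $h^0_{jl}=\cos(W_0^{-1}x_j,y_l)$. There are at least $n$ columns outside $\pi_0$. They satisfy (A1) and are independent of $Y$. By Proposition 2,
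$$\mathbb P\{|h^0_{jl}|>\rho\}\le P_0(\rho)\qquad(j\notin\pi_0).$$

Write $W_0=W^{1/2}(I-\Delta)W^{1/2}$. Then $\Delta\succeq0$ and $\operatorname{tr}\Delta=\sum_{j\in\pi_0}x_j^TW^{-1}x_j\le L$. If $L\ge1$, nothing is selected. If $L<1$, then
$$\|W_0^{-1}x_j-W^{-1}x_j\|=\|W^{-1/2}\Delta(I-\Delta)^{-1}W^{1/2}\,W^{-1}x_j\|\le\eta\,\|W^{-1}x_j\| .$$
The corresponding unit vectors are within distance $2\eta$, so $|h_{jl}-h^0_{jl}|\le2\eta$. A selected $j\notin\pi_0$ must therefore have $|h^0_{jl}|>\rho$ for some $l$. Summing over $j$ and $l$ gives the bound $pqP_0(\rho)=\alpha$. ∎

***Proof of Proposition 6.*** Implied constants depend only on $C$, and $\varepsilon$ is sufficiently small.

Put $F=Z\Sigma Z^T/p$ and $z_j=K^{-1/2}x_j\sim N(0,I_d)$. For a unit vector $v$, the form $v^TFv$ is a weighted sum of independent $\chi_1^2$ variables. The weights sum to one and are at most $C/p$. Bernstein's inequality and a union bound over a $1/4$-net of at most $9^d$ points give
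$$\|F-I\|=O(\sqrt{d/p})$$
with probability at least $1-2e^{-d}\ge1-2/p$. Also $\max_j\|z_j\|^2\le2d$ with probability at least $1-1/p$.

On these events every leverage $z_j^TF^{-1}z_j/p$ is $O(d/p)$, and $\mathrm{cond}(W)=O(1)$. Hence $\eta=O(kd/p)$. Since $pW^{-1}x_j=K^{-1/2}F^{-1}z_j$, we also have
$$\max_j\big|h_{j1}-\cos(K^{-1}x_j,y)\big|=O(\sqrt{d/p}).$$

The Gaussian vectors $K^{-1}x_j$ and $y$ have covariances $K^{-1}$ and $B$, and cross-covariance $(\Sigma\beta)_jI$. In an eigenbasis of $K$, their coordinate pairs are independent. Both covariances have condition number at most $C$. By Bernstein's inequality and a union bound over $j$, with probability $1-O(1/p)$ the quantities
$$\frac{x_j^TK^{-1}y}{\sqrt{\operatorname{tr}K^{-1}\operatorname{tr}B}},\qquad\frac{\|K^{-1}x_j\|^2}{\operatorname{tr}K^{-1}},\qquad\frac{\|y\|^2}{\operatorname{tr}B}$$
are all within $O(\sqrt{\log p/d})$ of their means $\theta_j$, $1$ and $1$. Since $|\theta_j|\le1$ by the Cauchy–Schwarz inequality, (5) follows.

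Finally, (2) with $\kappa\equiv1$ gives $P_0(\rho)\le(1-\rho^2)^{(d-1)/2}$. For $\alpha=1/p$ we have $P_0(\rho)=p^{-2}$, so
$$\rho\le\sqrt{4\log p/(d-1)}\le3\varepsilon .$$
On the event (5), every $j\in\pi_0$ then has $|h_{j1}|-2\eta>\rho$ and is selected. By Proposition 5, some other variable is selected with probability at most $1/p$. ∎
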